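# How Many Features Does Noise Correction at Prediction Time Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lee and Agarwal (2021) showed that class-conditional label noise can be corrected entirely at prediction time, provided that class probabilities are estimated over a sufficiently rich function class. We ask how many features this takes when the clean labels come from a linear classifier on $\{\pm1\}^d$ with relative margin $\Omega(1/d)$ and a fixed number of classes. The designer knows that the noise matrix belongs to a finite family of positive invertible matrices whose row simplices share an interior point. She may choose any feature map and any differentiable convex strictly proper composite loss. The population risk minimizer, followed by the noise-corrected plug-in rule, must have small constant regret for every marginal distribution and every bounded cost matrix.

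For families in general position we prove a trichotomy. Nested families need at most $d+1$ features. Families that are not nested but can be *peeled*, one matrix at a time, from the convex hull of their rows need $d^{\Theta(\log d)}$ features. All other families need $2^{\Omega(\sqrt d)}$. The quasi-polynomial regime already occurs for two $3\times3$ matrices. The exponent $\sqrt d$ is attained, up to a logarithmic factor, by two $2\times2$ matrices, for which the lower bound holds with the 0-1 loss alone.

## 1. Introduction

Under class-conditional noise (CCN), each label is passed through a fixed stochastic matrix $C$. The standard remedies build $C$ into the training loss (Natarajan et al., 2013; van Rooyen & Williamson, 2017; Patrini et al., 2017). Zhang et al. (2021) proposed instead to run ordinary class probability estimation (CPE) on the noisy data, and to use $C$ only when predicting. One trained model then serves every noise matrix and every cost matrix.

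Their consistency guarantee requires a function class that can represent the noisy class probabilities. They point out in their footnote 9 that a linear model for the clean probabilities does not give one for the noisy probabilities, so the class has to be enlarged. Their framework offers two ways to respond: add features, or replace the logistic loss by another proper composite loss. We study how far the two together can go.

Suppose that the designer knows a finite family $\mathcal C$ containing the true matrix. She fixes one loss and one feature space, and the true matrix is used only at prediction time. For linear classifiers with margin $\Omega(1/d)$, and under the assumptions of Section 2, the number of features she needs is governed by the convex geometry of the rows of the matrices.

| Family (in general position) | Number of features |
|---|---|
| Nested | at most $d+1$ |
| Peelable, not nested | $d^{\Theta(\log d)}$ |
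| Not peelable | $2^{\Omega(\sqrt d)}$ |

The first row is a simple baseline. Our contribution is the other two rows: the peeling criterion, a loss that exploits it, and lower bounds that hold for all feature maps and all admissible losses.

Every neighborhood of a noise matrix contains a pair for which the exponential bound holds. So the method cannot serve all noise matrices with subexponentially many features, although a loss built for one known matrix needs only $d+1$. These are lower bounds for a single CPE model followed by the plug-in rule. They do not apply to other learners, such as one that trains a separate model for each candidate matrix.

**Relationship with previous work.** Long & Servedio (2010) showed that symmetric noise can reduce any convex potential minimizer over linear functions to chance accuracy. Mansour et al. (2023) extended this to asymmetric proper losses and identified the linear model as the cause. In both works the features are given and the margin is chosen after the loss. Here the margin is fixed first, and both the loss and the features may be designed for it. Van Rooyen et al. (2015) gave a linear loss whose minimizer is unaffected by symmetric noise. Diakonikolas et al. (2019) proved a lower bound for convex surrogates over linear functions under Massart noise.

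The closest lower bound for arbitrary feature maps is due to Daniely et al. (2014). It concerns Lipschitz convex losses and adversarial label errors. We borrow their design of a hard distribution, with most of the mass near the decision boundary and a little elsewhere. Their corruption depends on the instance. Under CCN no single matrix is hard, so our argument has to play several matrices against each other.

Our tools come from the polynomial method. The upper bound uses Newman's (1964) rational approximation, as in Beigel et al. (1995). The lower bounds use pattern matrices (Sherstov, 2011), the Markov inequality argument of Nisan & Szegedy (1994), and Forster's (2002) theorem, as in Razborov & Sherstov (2010). The quasi-polynomial bound is modeled on the sign-rank bound of Bun et al. (2019) for intersections of majorities, which builds on Sherstov (2013). We need a multiclass certificate with exact moment identities, and we construct it directly.

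**Organization.** Section 2 defines the problem and Section 3 states the results. Sections 4 and 5 give the lemmas behind the upper and lower bounds. The proofs are in the supplementary material.

**Notation.** We write $\Delta_n$ for the probability simplex, $\Delta_n^\circ$ for its interior, and $e_y$ for a standard basis vector. Interiors are relative to the affine hull of $\Delta_n$. Inequalities between vectors are coordinatewise. For a measure $\nu$ we write $\nu(v)=\int v\,d\nu$. For a function $v$ on the cube, $\|v\|$ is its $L^2$ norm under the uniform distribution.

## 2. Preliminaries

Fix $n\ge2$ and let $\mathcal X=\{\pm1\}^d$. Let $\mathcal H_d$ be the set of functions $f:\mathcal X\to[n]$ for which there are affine scores $s_1,\dots,s_n$ with
$$1\le s_{f(x)}(x)-s_y(x)\le 2nd\qquad\text{for all }x\text{ and all }y\ne f(x).$$
A clean example is $(x,f(x))$, where $f\in\mathcal H_d$ and $x$ is drawn from an arbitrary marginal $\mu$. We refer to $f^{-1}(y)$ as *class $y$*.

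A *noise matrix* $C$ is row-stochastic and invertible, and has positive entries. Its rows are $c_1,\dots,c_n$, so the noisy label of $x$ has distribution $c_{f(x)}$. Let $P_C=\operatorname{conv}\{c_1,\dots,c_n\}$. A *family* is a finite nonempty set of noise matrices whose simplices $P_C$ have a common interior point. The last condition holds, for example, for doubly stochastic matrices and their small perturbations.

A loss $\psi:[n]\times\mathbb R^{n-1}\to\mathbb R_+$ is *admissible* if it is convex and differentiable in its second argument and is strictly proper composite. Writing $\psi(u)=(\psi(y,u))_{y\in[n]}$, this last condition means that there is a bijection $\hat q:\mathbb R^{n-1}\to\Delta_n^\circ$ such that each $u$ is the unique minimizer of $\langle\hat q(u),\psi(\cdot)\rangle$. The multiclass logistic loss is admissible.

A *feature space* is a linear space $V$ of real functions on $\mathcal X$ that contains the constants. The method of Zhang et al. (2021), run at the population level with a cost matrix $L$ with columns $\ell_y$, computes
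$$g\in\operatorname*{argmin}_{g'\in V^{n-1}}\ \mathbf E_\mu\langle c_{f(x)},\psi(g'(x))\rangle,
\qquad
\hat h(x)\in\operatorname*{argmin}_{y\in[n]}\ \hat q(g(x))^\top C^{-1}\ell_y .$$
A minimizer exists because each $\langle c_y,\psi(\cdot)\rangle$ is coercive. The *regret* is the clean $L$-risk of $\hat h$ minus the Bayes risk. Theorem 1 of Zhang et al. states that
$$\operatorname{regret}\le 2\max_y\|\ell_y\|_2\,\|C^{-1}\|_2\ \mathbf E_\mu\|\hat q(g(x))-c_{f(x)}\|_2. \tag{1}$$

Call $(\psi,V)$ *$\varepsilon$-accurate for $\mathcal C$* if the regret is at most $\varepsilon$ for all $C\in\mathcal C$, $f\in\mathcal H_d$, $\mu$ and $L\in[0,1]^{n\times n}$, and for all minimizers $g$. Define
$$N(\mathcal C,d,\varepsilon)=\min\{\dim V:\ (\psi,V)\text{ is $\varepsilon$-accurate for $\mathcal C$ for some admissible }\psi\}.$$
Define $N_{0\text{-}1}$ in the same way, with $L$ restricted to the 0-1 loss.

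## 3. Three Regimes

Let $R(\mathcal C)$ be the convex hull of all rows of all matrices in $\mathcal C$.

**Definition 1.** *A family $\mathcal C$ is*

- ***nested*** *if its simplices are totally ordered by inclusion;*
- ***peelable*** *if its members can be listed as $C^1,C^2,\dots$ so that, for each $j$, every row of $C^j$ is a vertex of $R(\{C^1,\dots,C^j\})$;*
- ***interlocked*** *if each of its members has a row in the interior of $R(\mathcal C)$.*

**Theorem 2.** *For every family $\mathcal C$ there is $\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$ and all large $d$. The implied constants depend only on $\mathcal C$.*

1. *If $\mathcal C$ is nested, then $N(\mathcal C,d,\varepsilon)\le d+1$.*
2. *If $\mathcal C$ is peelable, then $N(\mathcal C,d,\varepsilon)\le d^{O(\log d)}$.*
3. *If $\mathcal C$ is not nested, then $N(\mathcal C,d,\varepsilon)\ge d^{\Omega(\log d)}$.*
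4. *If $\mathcal C$ has an interlocked subfamily, then $N(\mathcal C,d,\varepsilon)\ge 2^{\Omega(\sqrt d)}$.*

The upper bounds use losses that are 1-strongly proper composite in the sense of Zhang et al., as the logistic loss is. The lower bounds use only class-weighted 0-1 cost matrices.

Say that a family is in *general position* if every $n$ of its $n|\mathcal C|$ rows are linearly independent.

**Corollary 3 (Trichotomy).** *Let $\mathcal C$ be a family in general position, and let $0<\varepsilon\le\varepsilon_0$. Then $N(\mathcal C,d,\varepsilon)$ is at most $d+1$ if $\mathcal C$ is nested, is $d^{\Theta(\log d)}$ if $\mathcal C$ is peelable but not nested, and is at least $2^{\Omega(\sqrt d)}$ otherwise.*

**Example 1 (Unknown direction of confusion).** Let $C$ be the $3\times3$ circulant matrix with first row $(0.7,0.2,0.1)$, and let $\mathcal C=\{C,C^\top\}$. The six rows are distinct points on a circle. The family is therefore peelable and not nested, and it needs $d^{\Theta(\log d)}$ features.

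**Example 2 (Unknown noisier class).** Take any noise matrix, and let $q$ be the mean of its rows. Form one matrix by moving row 1 slightly toward $q$, and another by moving row 2 slightly toward $q$. The pair is interlocked, so it needs $2^{\Omega(\sqrt d)}$ features. So does every larger collection that contains it.

For $n=2$, a peelable family is nested, so the middle regime does not occur. In this case we can show that the exponent in Part 4 is essentially tight.

**Theorem 4.** *Let $\mathcal C$ consist of two $2\times2$ noise matrices that are not nested and whose flip probabilities are all below $1/3$. For all sufficiently small $\varepsilon>0$ and all large $d$,*
$$2^{\Omega(\sqrt d)}\le N_{0\text{-}1}(\mathcal C,d,\varepsilon)\le N(\mathcal C,d,\varepsilon)\le 2^{O(\sqrt d\log d)}.$$

This applies, for example, if the two flip probabilities are either $(0.1,0.2)$ or $(0.2,0.1)$.

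## 4. Upper Bounds

Our loss is the cross-entropy of a softmax with one extra output for each row $r$ of each candidate matrix. That output has logit $\langle r,u\rangle$ minus a fixed offset, so it adds no parameters. It never occurs as a label. Nevertheless, when the noisy label has distribution $r$, the expected loss equals the log loss of output $r$ up to a constant. Training on noisy labels thus amounts to noiseless classification among the rows.

**Lemma 5.** *Let $\mathcal R$ be the set of rows of a family $\mathcal C$, and let $V$ be a feature space. Suppose that there are offsets $(o_r)_{r\in\mathcal R}$ with the following property. For each $C\in\mathcal C$ and $f\in\mathcal H_d$, there is $g^*\in V^n$ such that, for every $x$, the row $c_{f(x)}$ is the unique maximizer of $\langle r,g^*(x)\rangle-o_r$ over $\mathcal R$. Then for every $\varepsilon>0$ there is an admissible, 1-strongly proper composite loss $\psi$ such that $(\psi,V)$ is $\varepsilon$-accurate for $\mathcal C$.*

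We let the offsets grow rapidly along the peeling order, so that each matrix operates at its own scale of scores. For a matrix $C^j$, it remains to map each class into the normal cone of $R(\{C^1,\dots,C^j\})$ at the corresponding row. For nested families an affine map does this. For peelable families the cones may be narrow, but Newman's construction reaches them with polynomials of degree $O(\log d)$.

## 5. Lower Bounds

### 5.1. From Small Surrogate Gain to Large Regret

Fix an admissible $\psi$ and a point $q\in\Delta_n^\circ$, and let $u_0=\hat q^{-1}(q)$. Put
$$z(u)=\psi(u)-\psi(u_0),\qquad \Phi(r)=-\min_u\langle r,z(u)\rangle\quad(r\in\Delta_n^\circ).$$
The function $\Phi$ is convex, vanishes at $q$, and is positive elsewhere. By definition,
$$\langle r,z(u)\rangle\ge-\Phi(r),\quad\text{with equality when }r=\hat q(u). \tag{2}$$
The *gain* of the minimizer $g$ over the constant score $u_0$ is
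$$G=-\mathbf E_\mu\langle c_{f(x)},z(g(x))\rangle .$$
For a set $K$ and $\theta\in(0,1)$, write $K^\theta=q+\theta(K-q)$. Let $L^{y,\alpha}$ be the weighted 0-1 loss in which an error costs $\alpha$ on class $y$ and $1$ on every other class.

**Lemma 6.** *Let $\gamma$ be the smallest entry of $C$.*

1. *We have $\mathbf E_\mu\,\Phi(\hat q(g(x)))\le G/\gamma$.*
2. *If $q\in\operatorname{int}P_C$, there is $\alpha\in(0,1]$, depending only on $C,q,\theta$, with the following property. If every class has mass at least $\pi>0$, and the regret is at most $\alpha\pi/2$ for each of $L^{1,\alpha},\dots,L^{n,\alpha}$, then*
$$\max_{P_C^\theta}\Phi\le \frac{2G}{\gamma\pi}.$$

The maximum of $\Phi$ over $R(\mathcal C)^\theta$ is attained in $P_C^\theta$ for some $C\in\mathcal C$. For that matrix we construct a distribution whose gain is a small fraction of the maximum. Both quantities scale with the loss, which is why we need no smoothness or Lipschitz bound on $\psi$.

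### 5.2. Certificates for Arbitrary Feature Spaces

With subexponentially many features, a small admixture of a single class can equalize the feature means of all classes.

**Lemma 7.** *For every $\kappa\in(0,1)$ there is $c>0$ such that the following holds for all large $d$ and all feature spaces with $\dim V\le2^{c\sqrt d}$. There are $f\in\mathcal H_d$, probability measures $a_j$ on class $j$, and probability measures $a'_j$ on class $n$, for $j\in[n]$, such that $a_j(v)+\kappa a'_j(v)$ is independent of $j$ for every $v\in V$.*

This certificate is useful only if the admixed class has an interior row. When all rows are vertices we need a stronger one, which exists only in lower dimension. For $\sigma\in\mathbb R^{n-1}$ with nonzero coordinates, let $y(\sigma)$ be the first index $i$ with $\sigma_i>0$, or $n$ if there is none. A function of $\sigma$ is *multi-affine* if it is affine in each coordinate separately.

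**Lemma 8.** *For every $\kappa\in(0,1)$ there is $c>0$ such that the following holds for all large $d$ and all feature spaces with $\dim V\le d^{c\log d}$. There are $f\in\mathcal H_d$ and linear functionals $F_\sigma$ on $V$, multi-affine in $\sigma\in\mathbb R^{n-1}$, with $F_0(1)=1$. Whenever $\kappa\le|\sigma_i|\le4$ for all $i$, the functional $F_\sigma$ is integration against a nonnegative measure $\mu_\sigma$ on class $y(\sigma)$.*

## 6. Conclusion

For the linear problems and generic families studied here, correcting noise only at prediction time takes at most linearly many, quasi-polynomially many, or at least $2^{\Omega(\sqrt d)}$ features. The regime can be read from the convex hulls of the candidate rows.

Our results concern population minimizers. The losses in the upper bounds have large offsets, and we make no claim about their sample or optimization efficiency. Three questions remain open: the exact order in the third regime for general families, the case of matrices with zero entries, and whether the lower bounds hold for the unweighted 0-1 loss when $n\ge3$.

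---

# Supplementary Material

## A. Proof of Corollary 3

By Theorem 2, it suffices to show that a family in general position with no interlocked subfamily is peelable. Every nonempty subfamily has a member whose rows all lie on the boundary of that subfamily's hull. Such a row is a vertex. Otherwise it and $n-1$ vertices of a facet containing it would be $n$ linearly dependent rows. Remove this member and repeat. The reverse of the removal order satisfies Definition 1. □

## B. Proof of Lemma 5

There are finitely many triples $(C,f,x)$. We may therefore add $e_1,\dots,e_n$ to $\mathcal R$, with offsets so large that no maximizer changes. Identify $\mathbb R^{n-1}$ with $\mathbf 1^\perp\subset\mathbb R^n$. Projecting $g^*$ onto $\mathbf 1^\perp$ also leaves the maximizers unchanged. For $\tau>0$ define
$$A(u)=\log\sum_{r\in\mathcal R}e^{\langle r,u\rangle-\tau o_r},\qquad
\rho_r(u)=e^{\langle r,u\rangle-\tau o_r-A(u)},\qquad
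\psi(y,u)=-\log\rho_{e_y}(u).$$
For $q\in\Delta_n$, the function $\langle q,\psi(u)\rangle$ equals $A(u)-\langle q,u\rangle$ plus a constant. Its gradient is $\hat q(u)-q$, where $\hat q(u)=\sum_r\rho_r(u)\,r$. Its Hessian is the covariance of $r$ under $\rho(u)$, which is positive definite on $\mathbf 1^\perp$ and has norm at most 1.

The mean map of a minimal exponential family is a bijection onto the interior of the convex hull of its support (Wainwright & Jordan, 2008, Chapter 3). Here that interior is $\Delta_n^\circ$, so $\psi$ is admissible. A function with a 1-Lipschitz gradient exceeds its minimum by at least half its squared gradient norm. The excess loss is therefore at least $\frac12\|\hat q(u)-q\|_2^2$, which is 1-strong properness.

For a row $r$, we have $\langle r,\psi(u)\rangle=-\log\rho_r(u)+\text{const}$. Hence $g$ minimizes $\mathbf E_\mu[-\log\rho_{c_{f(x)}}(g(x))]$. Comparing with $\tau g^*$ gives
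$$\mathbf E_\mu\|\hat q(g(x))-c_{f(x)}\|_2
\le\sqrt2\,\mathbf E_\mu\big[1-\rho_{c_{f(x)}}(g(x))\big]
\le\sqrt2\,\max_x\big[-\log\rho_{c_{f(x)}}(\tau g^*(x))\big].$$
As $\tau\to\infty$, the right side tends to zero uniformly in $C$, $f$ and $\mu$. Now apply (1). □

## C. Proof of Theorem 2, Parts 1 and 2

List the family as $C^1,C^2,\dots$, by increasing inclusion in Part 1 and as in Definition 1 in Part 2. Let $\mathcal R_j$ be the set of rows of the first $j$ matrices. For $C=C^j$ and each $f$, we will find $g^*\in V^n$ with
$$\langle c_{f(x)}-r,\,g^*(x)\rangle>0\qquad\text{for all }x\text{ and all }r\in\mathcal R_j\setminus\{c_{f(x)}\}. \tag{3}$$

This suffices. Give the offset $o^j$ to the rows that first appear in $C^j$, starting with $o^1=0$. Once $o^j$ is fixed, rescale the finitely many functions $g^*$ for $C^j$ so that the left side of (3) exceeds $o^j$. Then choose $o^{j+1}>o^j+2\max\|g^*(x)\|_\infty$, the maximum being over these functions and all $x$. The hypothesis of Lemma 5 follows.

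**Part 1.** Let $V$ be the affine functions, and let $g^*=C^{-1}s$, where $s$ is the score vector of $f$. Every $r$ in (3) equals $C^\top p$ for some $p\in\Delta_n\setminus\{e_{f(x)}\}$. The left side of (3) is then $s_{f(x)}(x)-\langle p,s(x)\rangle>0$.

**Part 2.** Each $c_y$ is a vertex of $\operatorname{conv}\mathcal R_j$. So there is $v_y\in\mathbb R^n$ with $\langle c_y-r,v_y\rangle\ge1$ for all other $r\in\mathcal R_j$. For a positive integer $l$, let
$$B(t)=\prod_{i=0}^{\lfloor\log_2(2nd)\rfloor}(t+2^i)^{2l},\qquad
\beta(t)=\frac{B(t)}{B(t)+B(-t)}\in[0,1].$$
If $1\le t\le2nd$, then $|t-2^i|/(t+2^i)$ is at most 1 for every $i$ and at most $1/3$ for some $i$. Thus $\beta(t)\ge1/2$ and $\beta(-t)\le9^{-l}$. Put
$$Q=\prod_{i<i'}\big(B(s_i-s_{i'})+B(s_{i'}-s_i)\big)>0,\qquad
h_y=Q\prod_{i\ne y}\beta(s_y-s_i).$$
Each $h_y$ is a polynomial in $x$ of degree $O(n^2l\log(nd))$. At each $x$ we have $h_{f(x)}\ge2^{-n}Q$, and $0\le h_y\le9^{-l}Q$ for $y\ne f(x)$. Hence $g^*=\sum_yh_yv_y$ satisfies (3) once $l$ exceeds a constant depending only on $\mathcal C$. Take $V$ to be the polynomials of this degree, so that $\dim V\le d^{O(\log d)}$. □

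## D. Proof of Lemma 6

**Part 1.** Let $Dz$ be the Jacobian of $z$. By convexity and $z(u_0)=0$, the vector
$$b(x)=-z(g(x))-Dz(g(x))\,(u_0-g(x))$$
is nonnegative. Since $u_0-g\in V^{n-1}$, optimality of $g$ gives $\mathbf E_\mu\langle c_{f(x)},b(x)\rangle=G$. Since $g(x)$ minimizes $\langle\hat q(g(x)),z(\cdot)\rangle$, we also have $\langle\hat q(g(x)),b(x)\rangle=\Phi(\hat q(g(x)))$. The claim follows from $c_{f(x)}\ge\gamma\,\hat q(g(x))$.

**Part 2.** Write $\hat p(x)=(C^\top)^{-1}\hat q(g(x))$. If the plug-in rule for $L^{y,\alpha}$ predicts $y$ at $x$, then $\hat p_j(x)\le\alpha\hat p_y(x)$ for all $j\ne y$. By the regret assumption, this happens on a set of mass at least $\pi/2$. By Part 1, that set contains a point $x_y$ with $\Phi(\hat q(g(x_y)))\le2G/(\gamma\pi)$.

As $\Phi$ is convex, it remains to show that the points $\hat q(g(x_y))$ contain $P_C^\theta$ in their convex hull when $\alpha$ is small. Let $M$ be the matrix with rows $\hat p(x_y)$. Its rows lie in the compact set $(C^\top)^{-1}\Delta_n$ and sum to one, and $M_{yj}\le\alpha M_{yy}$ for $j\ne y$.

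Consider such a matrix with $\alpha=0$. It is strictly diagonally dominant with nonpositive off-diagonal entries, so it is invertible and $M^{-1}\ge0$. Every $p$ in the compact set $(C^\top)^{-1}P_C^\theta$ has positive entries, so $p^\top M^{-1}$ has positive entries. By compactness, invertibility and this positivity persist for all sufficiently small $\alpha$. The entries of $p^\top M^{-1}$ sum to one, so $p$ is a convex combination of the rows of $M$. Multiplying by $C^\top$ finishes the proof. □

## E. Proofs of Lemmas 7 and 8

Both proofs use random patterns. Given integers $m,b$ with $(n-1)mb\le d$, reserve $n-1$ disjoint blocks of coordinates, each consisting of $m$ groups of size $b$. A *pattern* selects one coordinate and one sign for each group, uniformly and independently. Let $t_i(x)$ be the signed sum of the $m$ selected coordinates in block $i$. For each of the $(m+1)^{n-1}$ values $t$ of the vector $t(x)$, let $\nu_t$ be the uniform distribution on the *slice* $\{x:t(x)=t\}$.

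**Lemma 9.** *Fix $k\ge1$. For each pattern we can write $\nu_t(v)=Q_v(t)+\operatorname{err}_v(t)$, where $Q_v$ is a polynomial of degree at most $k$ that depends linearly on $v$, in such a way that for every $v:\mathcal X\to\mathbb R$,*
$$\mathbf E_{\rm pattern}\sum_t\operatorname{err}_v(t)^2\le(m+1)^{n-1}b^{-k}\|v\|^2 .$$

*Proof.* Expand $v=\sum_S\hat v(S)\chi_S$ in the Fourier basis, and let $J$ be the set of selected coordinates. If $S\not\subseteq J$, then $\nu_t(\chi_S)=0$. Otherwise $\nu_t(\chi_S)$ is the product of the signs on $S$, times a factor in $[-1,1]$ that does not depend on the signs. By symmetrization (Minsky & Papert, 1969), this factor is a polynomial in $t$ of degree at most $|S|$.

Let $Q_v$ collect the terms with $|S|\le k$. Averaging over the signs bounds $\operatorname{err}_v(t)^2$ by $\sum_{S\subseteq J,\,|S|>k}\hat v(S)^2$. Finally, $\Pr(S\subseteq J)\le b^{-|S|}$. □

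### E.1. Proof of Lemma 7

Take $b=2$, $m=\lfloor d/(2n)\rfloor$ and $k=\lfloor\sqrt{\kappa m/(16n)}\rfloor$. Suppose that $N=\dim V\le2^{k/2}$. Index the slices by $h_i=(m+t_i)/2\in\{0,\dots,m\}$.

The scores $s_i=i-nh_i$ for $i<n$ and $s_n=0$ define some $f\in\mathcal H_d$. Class $n$ is the set on which every $h_i$ is at least 1. Let $a_n$ be uniform on the slice $h=\mathbf 1$. For $j<n$, let $a_j$ be uniform on the slice $h=\mathbf 1-e_j$, which lies in class $j$.

Let $v_1,\dots,v_N$ be an orthonormal basis of $V$. A fixed point lies outside class $n$ with probability at most $n2^{-m}$ over the pattern. By Lemma 9 and Markov's inequality, some pattern satisfies both
$$\sum_{i,t}\operatorname{err}_{v_i}(t)^2\le\xi^2:=3N(m+1)^{n-1}2^{-k}
\quad\text{and}\quad
\sum_i\|v_i\mathbf 1_{f\ne n}\|^2\le3Nn2^{-m}.$$
Both right sides tend to zero as $d\to\infty$.

Let $v\in V$ satisfy $|v|\le1$ on class $n$. By the second bound and Cauchy–Schwarz, $\|v\|^2\le1+\frac34\|v\|^2$ for large $d$. So $\|v\|\le2$, and $|\operatorname{err}_v(t)|\le2\xi$ for all $t$.

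Fix $j<n$. Let $p(h_j)$ be the restriction of $Q_v$ obtained by setting all other $h_i$ to 1. Then $|p|\le2$ on $\{1,\dots,m\}$. With $M=\max_{[0,m]}|p|$, the Markov brothers' inequality gives $|p'|\le2k^2M/m\le M/2$ on $[0,m]$. Thus $M\le2+M/2$, so $M\le4$. For large $d$ it follows that
$$|a_j(v)-a_n(v)|\le\frac{8k^2}{m}+4\xi\le\frac\kappa n .$$

By Hahn–Banach, there is a signed measure $\varrho_j$ on class $n$, of total variation norm at most $\kappa/n$, that agrees with $a_j-a_n$ on $V$. Since $1\in V$, we have $\varrho_j(1)=0$. Set $\varrho_n=0$, and choose a measure $\varrho\ge\sum_j|\varrho_j|$ on class $n$ with total mass $\kappa$. Then $a_j'=(\varrho-\varrho_j)/\kappa$ is a probability measure on class $n$, and $a_j+\kappa a_j'$ agrees with $a_n+\varrho$ on $V$. □

### E.2. Proof of Lemma 8

Let $\Lambda$ be a large odd integer depending only on $\kappa$. Put $m=\Lambda^k$ and $b=m^{6n+4}$, where $k$ is the largest integer with $nmb\le d$. Then $m^k=\Lambda^{k^2}=d^{\Omega(\log d)}$. Suppose that $N=\dim V\le m^k$.

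Each $t_i(x)$ is odd. The scores $s_i=(2m)^{n-i}t_i$ for $i<n$ and $s_n=0$ show that $f(x)=y(t(x))$ belongs to $\mathcal H_d$. Let $\Sigma_0=\{\pm\kappa,\pm4\}^{n-1}$.

**Step 1: a certificate for polynomials.** For $a\in\{\kappa,4\}$, we seek a probability measure $\omega_a$ on $\{1,\Lambda,\dots,\Lambda^k\}$ whose $j$th moment, for $0\le j\le k$, is $\Lambda^{j^2/2}$ when $j$ is even and $a\Lambda^{j^2/2}$ when $j$ is odd. Give the atom $\Lambda^i$ the weight $w_i\Lambda^{-i^2/2}$. The moment equations become
$$\sum_{i=0}^k\Lambda^{-(i-j)^2/2}\,w_i=\begin{cases}1&j\text{ even},\\ a&j\text{ odd}.\end{cases}$$
As $\Lambda\to\infty$, the matrix of this system tends to the identity in the $\ell_\infty$ operator norm, uniformly in $k$. So for large $\Lambda$ there is a solution with all $w_i\ge\kappa/2$.

Let $\omega_{-a}$ be the reflection of $\omega_a$. The moments of $\omega_a$ up to order $k$ are then affine functions of $a\in\{\pm\kappa,\pm4\}$. For $\sigma\in\Sigma_0$ set
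$$\omega_\sigma=\bigotimes_i\omega_{\sigma_i},\qquad \bar\nu_\sigma=\int\nu_t\,d\omega_\sigma(t).$$
The measure $\bar\nu_\sigma$ is supported on class $y(\sigma)$. The map $\sigma\mapsto\omega_\sigma(Q_v)$ extends to a multi-affine function.

For large $k$, every atom of $\omega_\sigma$ has weight at least $m^{-nk}$. The atoms form a product grid with $k+1$ distinct integers in each coordinate. Lagrange interpolation therefore gives, for every polynomial $Q$ of degree at most $k$,
$$\max_{[-m,m]^{n-1}}|Q|\le\big((k+1)(2m)^k\big)^{n-1}\max_{\operatorname{supp}\omega_\sigma}|Q|\le m^{2nk}\max_{\operatorname{supp}\omega_\sigma}|Q|. \tag{4}$$

**Step 2: isotropic features.** Consider a space $U$, not necessarily containing the constants, with an orthonormal basis $v_1,\dots,v_N$ such that $\sum_iv_i(x)^2=N$ for all $x$. Then $\|v\|_\infty\le\sqrt N\|v\|$ on $U$. The squared norms of all the functions $v_i$ and $v_iv_j$ sum to $N+N^2$.

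Apply Lemma 9 to these functions, and use Cauchy–Schwarz. We obtain one pattern such that, for all $t$ and all $v\in U$ with $\|v\|=1$,
$$|\operatorname{err}_v(t)|\le\xi,\qquad|\operatorname{err}_{v^2}(t)|\le\xi,\qquad\text{where }\xi^2=2N^2(m+1)^{n-1}b^{-k}.$$
Our choice of $b$ gives $Nm^{6nk}\xi^2\le2(m+1)^{n-1}m^{-k}$, which tends to zero.

The uniform distribution is a mixture of slices, so some slice has $\nu_t(v^2)\ge1$. There $Q_{v^2}(t)\ge1/2$. By (4), some atom $t'$ of $\omega_\sigma$ has $|Q_{v^2}(t')|\ge m^{-2nk}/2$, and hence $\nu_{t'}(v^2)\ge m^{-2nk}/4$. Consequently
$$\bar\nu_\sigma(v^2)\ge\tfrac14m^{-3nk}\|v\|^2\qquad\text{for all }v\in U. \tag{5}$$

The functional $v\mapsto\omega_\sigma(Q_v)-\bar\nu_\sigma(v)$ has norm at most $\xi$ on $U$. By (5), it equals $v\mapsto\bar\nu_\sigma(\phi_\sigma v)$ for some $\phi_\sigma\in U$ with $\|\phi_\sigma\|\le4m^{3nk}\xi$. For large $k$,
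$$\|\phi_\sigma\|_\infty\le4\sqrt N\,m^{3nk}\xi\le\tfrac12 .$$
So $\mu_\sigma=(1+\phi_\sigma)\bar\nu_\sigma$ is a nonzero nonnegative measure on class $y(\sigma)$. It satisfies $\mu_\sigma(v)=\omega_\sigma(Q_v)$ for all $v\in U$, and this is multi-affine in $\sigma$.

**Step 3: arbitrary features.** Forster's (2002) theorem states the following. If every $N$ of the finitely many vectors $\varphi(x)\in\mathbb R^N$ are linearly independent, and there are at least $N$ of them, then for some invertible $A$ the unit vectors $A\varphi(x)/\|A\varphi(x)\|_2$ have second moment matrix $I/N$ under the uniform distribution.

For such $\varphi$, apply Step 2 to the span of the coordinates of these unit vectors. Divide the resulting measures by $\|A\varphi(x)\|_2$. This gives nonzero measures $\mu_\sigma$ for which $\sigma\mapsto\mu_\sigma(\varphi)$ is multi-affine on $\Sigma_0$.

Now let the coordinates of $\varphi$ be a basis of $V$. Approximate $\varphi$ by a sequence of maps satisfying Forster's hypothesis. For each, rescale the measures by a common factor so that their masses sum to one. Pass to a subsequence along which $f$ is constant and the measures converge. Being the restriction of a multi-affine map is a closed condition, so it holds for $\mu_\sigma(\varphi)$ in the limit. Let $F_\sigma$ be the multi-affine extension.

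The function $F_\sigma(1)$ is nonnegative on $\Sigma_0$ and is not identically zero. Its average over the corners $\{\pm4\}^{n-1}$, which is $F_0(1)$, is therefore positive. Rescale so that $F_0(1)=1$. Multilinear interpolation within each orthant gives the measures $\mu_\sigma$ for all $\sigma$ with $\kappa\le|\sigma_i|\le4$. □

## F. Proof of Theorem 2, Part 4

We first bound the gain. Let $C$ be a noise matrix, and let $q=C^\top p\in\operatorname{int}P_C$. Let $\beta>0$ be such that all the points
$$r_j=c_n+\beta(c_n-c_j)$$
lie in $\Delta_n^\circ$. Put $\delta=\kappa(1+\beta)/\beta$, with $\kappa$ small enough that $\delta\le1$. Using Lemma 7, define
$$\mu=\frac1{1+\delta}\sum_jp_j(a_j+\delta a_j').$$
Every class has mass at least $\pi=\min_jp_j/2$.

The point $\bar u=(a_j(g)+\kappa a_j'(g))/(1+\kappa)$ does not depend on $j$. Write $Z_j=a_j(z\circ g)$ and $Z_j'=a_j'(z\circ g)$. By Jensen's inequality and (2),
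$$\sum_jp_j\langle c_j,Z_j+\kappa Z_j'\rangle\ge(1+\kappa)\langle q,z(\bar u)\rangle\ge0.$$
Since $\delta c_n-\kappa c_j=(\kappa/\beta)r_j$, it follows that
$$-(1+\delta)G=\sum_jp_j\big(\langle c_j,Z_j\rangle+\delta\langle c_n,Z_j'\rangle\big)\ge\frac\kappa\beta\sum_jp_j\langle r_j,Z_j'\rangle .$$
Applying (2) again,
$$G\le\frac\kappa\beta\max_j\Phi(r_j). \tag{6}$$

Now let $R$ be the hull of the interlocked subfamily, and let $q$ be a common interior point of its simplices. For each member, relabel the clean classes so that $c_n\in\operatorname{int}R$. This is allowed because $\mathcal H_d$ is invariant under relabeling. Choose $\beta>0$ and $\theta<1$ so that, for every member, all the $r_j$ lie in $R^\theta$.

Take $\gamma$ and $\pi$ to be the smallest values over the members, and fix $\kappa<\beta\gamma\pi/2$ with $\delta\le1$. Let $\varepsilon_0$ be the smallest value of $\alpha\pi/2$ from Lemma 6. None of these constants depends on $\psi$, $V$ or $d$.

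Suppose that $(\psi,V)$ is $\varepsilon_0$-accurate and that $\dim V\le2^{c\sqrt d}$, with $c$ from Lemma 7. By convexity, $S=\max_{R^\theta}\Phi>0$ is attained in $P_C^\theta$ for some member $C$. For that member, Lemma 6 and (6) give
$$S\le\frac{2\kappa}{\beta\gamma\pi}\,S<S,$$
a contradiction. □

## G. Proof of Theorem 2, Part 3

Choose two members whose simplices are incomparable. Let $R$ be the hull of their rows, and let $q$ be a common interior point. Let $C$ be either member. Since $R\not\subseteq P_C$, we can relabel the clean classes so that some $r'\in R$ has the form $r'=C^\top p'$ with $p'_1<0$. All constants below are chosen to work for both members, and none depends on $\psi$, $V$ or $d$.

Let $\Sigma=\{-2,-1,0,1,2\}^{n-1}$. For $\sigma\in\Sigma$ and $\zeta\in\{\pm1\}^{n-1}$, obtain $\sigma^\zeta$ by replacing each zero coordinate $\sigma_i$ with $\kappa\zeta_i$. The class $y(\sigma^\zeta)$ does not depend on $\kappa$. Let $J$ be the number of pairs $(\sigma,\zeta)$. For $Z:\Sigma\to\mathbb R^n$ define
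$$M=\max_\sigma\|Z(\sigma)\|_\infty,\qquad
T=\sum_{\sigma,\zeta}\langle c_{y(\sigma^\zeta)},Z(\sigma)\rangle,\qquad
\Xi=\max_{\sigma\in\Sigma,\ r\in R}\big(-\langle r,Z(\sigma)\rangle\big).$$

**Step 1: rigidity.** *There is $\lambda>0$ such that $\max\{T,\Xi\}\ge\lambda M$ whenever every coordinate of $Z$ is convex along every axis-parallel line of $\Sigma$.*

By homogeneity and compactness, it suffices to show that $T\le0$ and $\Xi\le0$ force $Z=0$. Under these assumptions $CZ(\sigma)\ge0$ for all $\sigma$, so every term of $T$ vanishes. We repeatedly use the fact that a nonnegative vector orthogonal to a row of $C$ is zero.

- At $\sigma=0$ all $n$ classes occur among the $y(\sigma^\zeta)$. Hence $Z(0)=0$.
- At $\sigma=-e_1$ the classes $2,\dots,n$ occur. So $0\le\langle r',Z(-e_1)\rangle=p_1'\langle c_1,Z(-e_1)\rangle\le0$. Hence $Z(-e_1)=0$.
- Convexity now gives $Z(e_1)\ge0$ and $Z(2e_1)\ge0$. Both vectors are orthogonal to $c_1$, so both vanish.
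- Fix $a\in\{1,2\}$. On the layer $\sigma_1=a$, the vector $Z$ is orthogonal to $c_1$. Its nonnegative second differences within the layer therefore vanish. So its average over the layer is $Z(ae_1)=0$. Since $CZ\ge0$, it vanishes on the whole layer.
- On each line parallel to $e_1$, the function $Z$ is convex and vanishes at $\sigma_1=1$ and $\sigma_1=2$. So $Z\ge0$ everywhere. Each $Z(\sigma)$ is orthogonal to some row, so $Z=0$.

**Step 2: applying rigidity to the learned scores.** Fix $\theta<1$ with $2(1-\theta)\le\lambda/2$. Suppose that $\dim V$ satisfies the bound of Lemma 8, for a constant $\kappa$ chosen below. Rescale $\psi$ so that $\max_{R^\theta}\Phi=1$, and let $C$ be a member for which this maximum is attained in $P_C^\theta$.

Put $w(\sigma)=F_\sigma(1)$. This function is multi-affine, is nonnegative at the corners of $[-4,4]^{n-1}$, and has $w(0)=1$. Multilinear interpolation gives $2^{-n}\le w\le2^n$ on $[-2,2]^{n-1}$. For any $g\in V^{n-1}$, define on this box
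$$Z(\sigma)=w(\sigma)\,z\big(F_\sigma(g)/w(\sigma)\big).$$
The perspective of a convex function is convex, so every coordinate of $Z$ is convex along axis-parallel lines. Let $M,T,\Xi$ refer to the restriction of $Z$ to $\Sigma$.

By (2), $\langle r,Z(\sigma)\rangle\ge-2^n$ for $r\in R^\theta$. Every point of $R$ is within $\ell_1$ distance $2(1-\theta)$ of $R^\theta$, so $\Xi\le2^n+\lambda M/2$. If $M>2^{n+1}/\lambda$, Step 1 therefore gives $T\ge\lambda M$. Otherwise $T\ge-JM$ with $M$ bounded. In either case
$$T\ge\lambda M-K,\qquad\text{where }K=(J+\lambda)2^{n+1}/\lambda. \tag{7}$$

Every coordinate of $Z$ is at most $M$ on the box. For a lower bound, use
$$Z(\dots,a,\dots)\ge2Z(\dots,0,\dots)-Z(\dots,-a,\dots)$$
in one coordinate of $\sigma$ at a time. This gives $\|Z\|_\infty\le2^nM$ on the box. By convexity, moving one coordinate of $\sigma$ from $0$ to $\pm\kappa$ then changes $Z$ by at most $2^n\kappa M$. Hence
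$$\|Z(\sigma^\zeta)-Z(\sigma)\|_\infty\le n2^n\kappa M. \tag{8}$$

**Step 3: the hard distribution.** Write $q=C^\top p$. For each class $j$, choose $\sigma^j\in\{\pm\kappa\}^{n-1}$ with $y(\sigma^j)=j$. For $0<\delta\le1/J$, let $\mu$ be the normalization of
$$\bar\mu=\sum_jp_j\,\mu_{\sigma^j}+\delta\sum_{\sigma,\zeta}\mu_{\sigma^\zeta}.$$
The mass of $\bar\mu$ lies between $2^{-n}$ and $2^{n+1}$. So under $\mu$ every class has mass at least $\pi=2^{-2n-1}\min_jp_j$.

Let $g$ be the minimizer for $\mu$. Apply Jensen's inequality to each measure in $\bar\mu$, and then use (8), (2) and (7):
$$\int\langle c_{f(x)},z(g(x))\rangle\,d\bar\mu
\ge\langle q,Z(0)\rangle+\delta T-n2^{n+1}\kappa M
\ge(\delta\lambda-n2^{n+1}\kappa)M-\delta K .$$
First choose $\delta\le1/J$ so that $2^{n+1}\delta K<\gamma\pi$. Then choose $\kappa\le\delta\lambda/(n2^{n+1})$. With these choices,
$$G\le2^n\delta K<\gamma\pi/2 .$$
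If $(\psi,V)$ were $(\alpha\pi/2)$-accurate, Lemma 6 would give $\max_{P_C^\theta}\Phi<1$. This contradicts the choice of $C$. □

## H. Proof of Theorem 4

Identify a point of $\Delta_2$ with its first coordinate. The two simplices are $P_C=[q_1,q_3]$ and $P_{C'}=[q_2,q_4]$, where
$$q_1<q_2<\tfrac13<\tfrac23<q_3<q_4 .$$

**Upper bound.** Choose offsets so that $ru-o_r$ is uniquely maximized by $r=q_1,q_2,q_3,q_4$ for $u$ in $(-\infty,-4)$, $(-4,0)$, $(0,4)$, $(4,\infty)$, respectively.

Consider $C'$. Let $s$ be the difference of the two scores of $f$, signed to be positive on the class whose row is $q_4$. Then $1\le|s|\le W:=4d$. Let $T_k$ be the Chebyshev polynomial of degree $k=\lceil2\sqrt W\rceil$, and put
$$u=T_k\Big(1+\frac{2(s+1)}{W-1}\Big)-2 .$$
Where $s<0$, we have $u\in[-3,-1]$. Where $s>0$, the bound $T_k(1+a)\ge1+k^2a$ for $a\ge0$ gives $u\ge15$. So $g^*=(u,0)$ satisfies the hypothesis of Lemma 5.

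For $C$, take $s$ positive on the class whose row is $q_1$, and use $g^*=(-u,0)$. The polynomials of degree at most $k$ form a space of dimension $2^{O(\sqrt d\log d)}$.

**Lower bound.** The 0-1 plug-in rules threshold $\hat q$ at the midpoints $h$ of $P_C$ and $h'$ of $P_{C'}$. These satisfy $1/3<h<h'<2/3$. Fix $I=[A,E]$ with $q_1<A<q_2$ and $q_3<E<q_4$. In (6), let $c_n$ be the row $q_3$ for $C$ and the row $q_2$ for $C'$. Choose $\beta$ so that all the $r_j$ lie in $I$.

Define
$$\Omega(r)=-\min_u\big[r\psi(1,u)+(1-r)\psi(2,u)\big],$$
and let $\Omega'(q)$ be the subgradient $\psi(2,u)-\psi(1,u)$ at $u=\hat q^{-1}(q)$. The function $\Phi$ of Section 5.1 with base point $q$ is
$$\Phi_q(r)=\Omega(r)-\Omega(q)-\Omega'(q)(r-q).$$
For $q,r\in I$ it is at most $S:=\Omega'(E)-\Omega'(A)$, and $S>0$.

Take $q\in I\cap\operatorname{int}P_C$ and the distribution of Appendix F. If the 0-1 error is at most $\pi/2$, then on a set of mass at least $\pi/2$ the estimate $\hat q(g(x))$ lies at or beyond $h$, as seen from $q$. Part 1 of Lemma 6 and (6) then give
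$$\Phi_q(h)\le\frac{2\kappa S}{\beta\gamma\pi}.$$
For $a$ between $q$ and $h$, convexity gives $\Phi_q(h)\ge|h-a|\,|\Omega'(a)-\Omega'(q)|$. The same statements hold for $C'$ and $h'$.

Let $\bar h=(h+h')/2$, and apply these bounds with the following matrices and points $(q,a)$:
$$C:\ (A,\tfrac13),\qquad C':\ (\tfrac13,\bar h),\qquad C:\ (\tfrac23,\bar h),\qquad C':\ (E,\tfrac23).$$
The four intervals partition $I$. Summing the four increments of $\Omega'$ gives $S\le K'\kappa S$, where $K'$ depends only on $\mathcal C$. This is impossible for $\kappa<1/K'$. With this $\kappa$ and the corresponding $c$ from Lemma 7, every pair $(\psi,V)$ with $\dim V\le2^{c\sqrt d}$ therefore has 0-1 error above a positive constant on one of the four distributions. □
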